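# How Many Lags Does a Linear Dynamical System Need? The Exact Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a time-invariant, detectable, Gaussian linear dynamical system with $n$ hidden dimensions and nonsingular observation noise. We prove that for every $k\ge n$, the last $k$ outputs predict the next one with error covariance at most $\binom{k+n}{n}/\binom{k}{n}$ times that of the steady-state Kalman filter. No stability or spectral gap is assumed. The constant is the best possible for every $n$, every $k\ge n$ and every number of outputs. We also determine the worst-case loss in log-likelihood, exactly for one output and within a factor $\pi^2/4$ for several. Two by-products are a bound of $\pi n/(2k)$ on the lag-$k$ partial correlations of stationary systems, and the sharp $L^2$-to-$L^\infty$ inequality for sums of $n$ complex sinusoids.

## Contents

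1. Setting and Earlier Work
2. Proof of Claim 1
3. Proof of Claim 2
4. Proof of Claim 3
5. Proof of Claim 4
6. Solving the "Extremal Problem"
7. Pseudo-code for Prediction from $k$ Lags

## 1 Setting and Earlier Work

A linear dynamical system (LDS) with parameters $\theta=(A,C,Q,R)$ is

$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,\qquad x_t\in\mathbb R^n,\quad y_t\in\mathbb R^{N_y}.$$

The noises $w_t\sim\mathcal N(0,Q)$ and $v_t\sim\mathcal N(0,R)$ are independent of each other, across time, and of the initial state. A prime denotes transposition.

We assume that $R\succ0$ and that $(A,C)$ is detectable. The Riccati equation

$$\Lambda=A\Lambda A'+Q-A\Lambda C'(C\Lambda C'+R)^{-1}C\Lambda A'$$

then has a solution $\Lambda\succeq 0$ for which, with

$$S=C\Lambda C'+R,\qquad K=A\Lambda C'S^{-1},\qquad H=A-KC,$$

all eigenvalues of $H$ lie in the closed unit disc [2].

The system is *in steady state* if $x_1\sim\mathcal N(0,\Lambda)$, or if $A$ is stable and the process is stationary on $\mathbb Z$. In both cases $\hat x_t=\mathrm E[x_t\mid y_{<t}]$ satisfies

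$$\hat x_{t+1}=H\hat x_t+Ky_t,\qquad y_t=C\hat x_t+e_t, \tag{1}$$

where $e_t\sim\mathcal N(0,S)$ is independent of $y_{<t}$.

Martens's ASOS method [1] replaces a long training sequence by its second-order statistics up to a lag $k_{lim}$. His Claim 2 bounds the propagation of the resulting error, for fixed $\theta$, by a multiple of $k_{lim}^2\lambda^{k_{lim}-1}$, where $\lambda$ is the spectral radius of $H$. However, $k_{lim}$ is chosen before $\theta$ is known, and $\lambda$ may be arbitrarily close to 1. We therefore ask how much can be lost by looking back only $k$ steps when nothing is known except $n$.

The answer is given by

$$c(n,k)=\frac{\binom{k+n}{n}}{\binom kn}=\prod_{j=1}^n\Big(1+\frac{n}{k-n+j}\Big)=\prod_{t>k}\Big(1-\frac{n^2}{t^2}\Big)^{-1},\qquad k\ge n. \tag{2}$$

The last product telescopes. The two products give

$$\frac{n^2}{k+1}\le\log c(n,k)\le\frac{n^2}{k-n+1}. \tag{3}$$

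Claims 1 and 2 show that $c(n,k)$ is exactly the worst-case inflation of the prediction error. Thus $n+\lceil n^2/\varepsilon\rceil$ lags always come within a factor $e^\varepsilon$ of the steady-state Kalman filter, and fewer than $n^2/\varepsilon-1$ lags may not. Claim 3 bounds partial correlations, and Claim 4 treats the log-likelihood. These results concern prediction and likelihood from a window. They do not bound the errors in the M-statistics computed by ASOS itself.

**Earlier work on short windows.** Known truncation bounds for the Kalman filter depend on a rate of forgetting [3, 4]. For hidden Markov models with $s$ states, Sharan et al. [5] proved that a window of length $k$ loses at most $(\log s)/k$ nats per step, whatever the parameters. Park and Tu [6] recently studied continuous states. Their bounds involve either a capacity term determined by the state and noise covariances, or a Riccati contraction rate. They cover nonlinear and time-varying systems, and can be smaller than ours for a particular system. For the time-invariant LDS, our bounds depend only on $n$ and $k$.

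The predictor we analyze is the classical limited-memory filter [7]. Cancelling a hidden state with a polynomial in the transition matrix is also a familiar device (see [8], for example).

**Earlier work on the underlying inequality.** Claim 1 reduces to an extremal problem for polynomials with prescribed zeros. Bounds of the form $\exp(O(n^2/k))$ for such problems come from Halász's polynomials [9, 10], so that order of magnitude is not new. The continuous version asks for the best constant in $\|f\|_{L^\infty[0,1]}\le C_n\|f\|_{L^2[0,1]}$ for sums of $n$ complex sinusoids. The best bounds we know of are $n\le C_n\le\pi n/2$, found in Erdélyi [11]. Section 6 solves the discrete problem exactly and deduces $C_n=n$. It is the core of the paper and can be read independently.

## 2 Proof of Claim 1

**Claim 1.** *Let $\theta$ be a detectable LDS with $R\succ0$, and let $k\ge n$. There is a time-invariant linear predictor $\hat y_t$ of $y_t$ from $y_{t-k},\dots,y_{t-1}$ whose error has mean zero and covariance $\Sigma_k$, whatever the law of the initial state, with*

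$$S\preceq\Sigma_k\preceq c(n,k)\,S.$$

For a polynomial $p(z)=\sum_jp_jz^j$, write $\|p\|^2=\sum_j|p_j|^2$. The following lemma is proved in Section 6.

**Lemma 1.** *For $k\ge n$ and $\lambda\in\mathbb C^n$, let $m_k(\lambda)$ be the least value of $\|p\|^2$ over monic polynomials $p$ of degree $k$ divisible by $\prod_{l=1}^n(z-\lambda_l)$. If $|\lambda_l|\le1$ for all $l$, then*

$$m_k(\lambda)\le m_k(1,\dots,1)=c(n,k).$$

*Proof of Claim 1.* Suppose first that the system is in steady state, and put $s=t-k$. By (1), for $0\le j\le k$,

$$z_j:=y_{s+j}-\sum_{i=0}^{j-1}CH^{j-1-i}Ky_{s+i}=CH^j\hat x_s+e_{s+j}.$$

Call matrices $P_0,\dots,P_k$ *admissible* if $P_k=I$ and $\sum_jP_jCH^j=0$. For admissible matrices,

$$\sum_{j=0}^kP_jz_j=\sum_{j=0}^kP_je_{s+j}. \tag{4}$$

The left side is $y_t$ minus a linear function of $y_s,\dots,y_{t-1}$. So every admissible choice defines a predictor, with error covariance $\sum_jP_jSP_j'\succeq S$.

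Let $W=\sum_{j<k}(H')^jC'S^{-1}CH^j$, and let $W^+$ be its pseudoinverse. We take

$$P_j=-CH^kW^+(H')^jC'S^{-1}\qquad(j<k).$$

Since $k\ge n$, the Cayley–Hamilton theorem gives $\ker W\subseteq\ker CH^k$. Hence $CH^kW^+W=CH^k$, and this choice is admissible. Its error covariance is $\Sigma_k=S+CH^kW^+(H')^kC'$.

This error is uncorrelated with every $\sum_{j<k}q_j'e_{s+j}$ for which $\sum_{j<k}q_j'CH^j=0$. The error of any other admissible choice differs from it by a vector of such sums. Thus $\Sigma_k$ is the smallest admissible error covariance in the semidefinite order.

Now apply Lemma 1 to the eigenvalues of $H$. It gives a monic $p$ of degree $k$ with $p(H)=0$ and $\|p\|^2\le c(n,k)$. Since $H$ is real, we may replace the coefficients of $p$ by their real parts. Then $P_j=p_jI$ is admissible, so

$$\Sigma_k\preceq\|p\|^2S\preceq c(n,k)S.$$

Finally, a noiseless trajectory $y_{s+j}=CA^jx$ satisfies (1) with $\hat x_s=x$ and $e=0$. By (4) the prediction error vanishes on it. The error is therefore a function of the noises in the window alone, and its law does not depend on the initial state. □

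## 3 Proof of Claim 2

**Claim 2.** *Let $k\ge n\ge1$, $N_y\ge1$ and $0<b<c(n,k)$. There is a stationary LDS of these dimensions, with $A$ stable and $Q,R\succ0$, for which $V=\mathrm{Cov}(y_t\mid y_{t-k},\dots,y_{t-1})$ satisfies*

$$V_{11}>b\,S_{11}\qquad\text{and}\qquad\det V>b\det S.$$

*If $k<n$, the same is true for every $b>0$.*

Since $V$ is a conditional covariance, this lower bound also applies to nonlinear predictors.

*Proof.* Extra outputs can be taken to be independent white noise, so let $N_y=1$. Our example approximates a polynomial trend observed in noise. Let $A_1$ be the upper triangular $n\times n$ Jordan block with eigenvalue 1, and put

$$A=rA_1,\qquad C=(1,0,\dots,0),\qquad Q=qI,\qquad R=1,$$

where $0<r<1$ and $q>0$. Note that $Cp(A_1)=0$ if and only if $(z-1)^n$ divides $p$.

The stationary state covariance is $\Pi=q\sum_{t\ge0}r^{2t}A_1^t(A_1')^t$. For $u\ne0$, the vector $(A_1')^tu$ is a nonzero polynomial in $t$, so $u'\Pi u$ increases to infinity as $r\uparrow1$. By compactness of the unit sphere, $\Pi^{-1}\to0$.

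Revealing the process noise can only decrease the conditional variance. With $W_r=\sum_{j<k}(A')^jC'CA^j$, this gives

$$V\ge1+CA^k(\Pi^{-1}+W_r)^{-1}(A')^kC'.$$

For $k\ge n$ and fixed $q$, the right side converges as $r\uparrow1$ to

$$1+CA_1^kW_1^{-1}(A_1')^kC'=\min\{\|p\|^2:\ p\text{ monic of degree }k,\ Cp(A_1)=0\}=c(n,k).$$

The first equality is the formula for a minimum-norm solution of a linear system, and the second is Lemma 1. For $k<n$ the right side tends to infinity, because $CA_1^k$ does not vanish on $\ker W_1$.

It remains to make $S$ close to 1. Fix $\ell\ge n$. By Lemma 1 there is a real monic $p$ of degree $\ell$, divisible by $(z-r)^n$, with $\|p\|^2\le c(n,\ell)$. The sum $\sum_jp_jy_j$ is a prediction error for $y_\ell$, and the state $x_0$ cancels from it. Hence

$$S\le c(n,\ell)+q\,\beta(n,\ell),$$

where $\beta(n,\ell)$ does not depend on $r$ or $q$, since $\|A\|\le2$ and the coefficients of $p$ are bounded. Choose $\ell$ large, then $q$ small, and then $r$ close to 1. □

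## 4 Proof of Claim 3

For subspaces $F,G$ of equal dimension in a Euclidean space, let $\delta(F,G)$ be the sum of their principal angles. We use the theorem of Qiu, Zhang and Li [12] that $\delta$ satisfies the triangle inequality.

The *partial canonical correlations* of $y_t$ and $y_{t+k}$ are the canonical correlations of their residuals after regression on $y_{t+1},\dots,y_{t+k-1}$. Denote them by $\rho_1(t,k),\dots,\rho_{N_y}(t,k)$. For one output, this is the absolute value of the usual partial autocorrelation.

**Claim 3.** *Consider an LDS with $n$ hidden dimensions, a Gaussian initial state and nonsingular observation noise. Its matrices may vary with time. For every $k\ge1$,*

$$\sum_{t=1}^k\sum_{i=1}^{N_y}\arcsin\rho_i(t,k)\le\frac{\pi n}{2}.$$

*In particular, if the output is stationary, then $\sum_i\arcsin\rho_i(t,k)\le\pi n/(2k)$ for every $t$.*

*Proof.* Center all variables and use covariance as the inner product. Let $F_t$ be the span of the components of $y_t,\dots,y_{t+k-1}$. It has dimension $kN_y$.

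The spaces $F_t$ and $F_{t+1}$ share the span of $y_{t+1},\dots,y_{t+k-1}$. Their remaining principal angles are those between the two residuals, so

$$\delta(F_t,F_{t+1})=\frac{\pi N_y}{2}-\sum_i\arcsin\rho_i(t,k).$$

The cross-covariance between $(y_1,\dots,y_k)$ and $(y_{k+1},\dots,y_{2k})$ factors through $x_{k+1}$, so it has rank at most $n$. All but at most $n$ of the principal angles between $F_1$ and $F_{k+1}$ are therefore right angles. Hence

$$\frac\pi2(kN_y-n)\le\delta(F_1,F_{k+1})\le\sum_{t=1}^k\delta(F_t,F_{t+1}),$$

which rearranges to the claim. □

The constant $\pi/2$ cannot be lowered. Take $k=n$ and $y_t=s_t+v_t$, where $s_t=rs_{t-n}+w_t$ is stationary, and let $r\uparrow1$.

## 5 Proof of Claim 4

Taking determinants in Claim 1 costs a factor $N_y$ in the log-likelihood. The argument of Section 4 replaces it by an absolute constant.

**Claim 4.** *Under the assumptions of Claim 1, with $\kappa=\min\{N_y,\pi^2/4\}$,*

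$$\log\det\Sigma_k-\log\det S\le\kappa\log c(n,k).$$

By Claim 2, the factor $\kappa$ cannot be replaced by any number below 1.

*Proof.* Claim 1 gives the bound with $N_y$, so we prove the bound with $\pi^2/4$. Let $e_0,e_1,\dots$ be independent $\mathcal N(0,S)$ vectors, and define

$$F[i,j]=\Big\{\sum_{s=i}^jq_s'e_s\ :\ \sum_{s=i}^jq_s'CH^{s-i}=0\Big\}.$$

This space contains $F[i+1,j]$ and $F[i,j-1]$. If $j-i+1\ge n$, its dimension is $(j-i+1)N_y-n_0$, where $n_0\le n$ is the rank of the observability matrix of $(H,C)$.

By Section 2, for $t\ge n$ the matrix $\Sigma_t$ is the covariance of the unique vector $\epsilon_t$ with the following properties: its components lie in $F[0,t]$, they are orthogonal to $F[0,t-1]$, and the coefficient of $e_t$ is $I$.

Fix $t>n$, and consider the two $N_y$-dimensional orthogonal complements

$$\mathcal E=F[1,t]\ominus F[1,t-1],\qquad\mathcal B=F[0,t-1]\ominus F[1,t-1].$$

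Write their principal angles as $\pi/2-\alpha_i$. Let $\eta$ be $\epsilon_{t-1}$ shifted forward by one time step. Its components form a basis of $\mathcal E$. By the characterization above, $\epsilon_t$ equals $\eta$ minus its projection on $\mathcal B$. Therefore

$$\det\Sigma_t=\det\Sigma_{t-1}\prod_i\cos^2\alpha_i. \tag{5}$$

Now consider the chain of spaces $F[i,i+t-1]$ for $i=0,\dots,t$. By shift invariance, consecutive spaces are at distance $\pi N_y/2-\sum_i\alpha_i$. The first and last involve disjoint sets of the $e_s$, so they are orthogonal and at distance $(tN_y-n_0)\pi/2$. The triangle inequality gives

$$\sum_i\alpha_i\le\frac{\pi n}{2t}<\frac\pi2 .$$

The function $-\log\cos$ is convex on $[0,\pi/2)$ and vanishes at 0, so it is superadditive there. Also, for $0\le x<1$, Bernoulli's inequality gives

$$\cos\frac{\pi x}2=\prod_{j\ge1}\Big(1-\frac{x^2}{(2j-1)^2}\Big)\ge\prod_{j\ge1}(1-x^2)^{1/(2j-1)^2}=(1-x^2)^{\pi^2/8}.$$

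Combining these facts with (5),

$$\log\det\Sigma_{t-1}-\log\det\Sigma_t\le-2\log\cos\frac{\pi n}{2t}\le-\frac{\pi^2}{4}\log\Big(1-\frac{n^2}{t^2}\Big).$$

By Claim 1, $\Sigma_t\to S$. Summing over $t>k$ and using (2) finishes the proof. □

**Corollary 1.** *Let the LDS of Claim 1 be in steady state, and let $k\ge n$.*

*(a) Replacing the exact predictive density by $\mathcal N(\hat y_t,\Sigma_k)$ lowers the expected log-likelihood by at most $\frac\kappa2\log c(n,k)$ per step. The resulting log-likelihood of $y_{k+1},\dots,y_T$ depends on the data only through the sums $\sum_ty_{t+j}y_t'$ for $0\le j\le k$ and the first and last $k$ observations.*

*(b) If $k>n$, then for every horizon $h\ge1$ the conditional mutual information satisfies*

$$I(y_t,\dots,y_{t+h-1}\,;\,y_{<t-k}\mid y_{t-k},\dots,y_{t-1})\le\frac{\kappa n^2}{2}\log\Big(1+\frac h{k-n}\Big).$$

*(c) Suppose the process is stationary, and let $\Gamma$ be the covariance matrix of $k+1$ consecutive outputs. If $e^{-\tau}\Gamma\preceq\hat\Gamma\preceq e^\tau\Gamma$, then the least-squares predictor computed from $\hat\Gamma$ has error covariance at most $e^{2\tau}c(n,k)S$.*

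*Proof.* (a) Each density has the covariance of its own prediction error, so the expected loss is $\frac12\log(\det\Sigma_k/\det S)$. The new log-likelihood is an affine function of the sums $\sum_{t=k+1}^Ty_{t-i}y_{t-j}'$ for $0\le i,j\le k$, and these are determined by the listed statistics.

(b) By the chain rule, the left side is at most $\frac12\sum_{j<h}\log(\det\Sigma_{k+j}/\det S)$. Apply Claim 4 and (3), and compare the sum with an integral.

(c) Let $P$ and $\hat P$ be the prediction-error filters that are optimal for $\Gamma$ and $\hat\Gamma$. Then

$$\hat P\Gamma\hat P'\preceq e^\tau\hat P\hat\Gamma\hat P'\preceq e^\tau P\hat\Gamma P'\preceq e^{2\tau}P\Gamma P'\preceq e^{2\tau}\Sigma_k,$$

and Claim 1 applies. □

For several outputs we have not determined the exact constant in Claim 4. Nothing in this paper depends on the following statement.

**Conjecture 1.** *Claim 4 holds with $\kappa=1$ for every $N_y$.*

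## 6 Solving the "Extremal Problem"

This section proves Lemma 1. We will write $m_{k+1}=(1-|\gamma|^2)m_k$, where $\gamma$ is a reflection coefficient. In view of (2), one would like to show that $|\gamma|\le n/(k+1)$. This is false in general: for $n=k=2$ and $\lambda=(e^{i\pi/4},e^{-i\pi/4})$, one finds $|\gamma|=1/\sqrt2>2/3$. The key point is that it does hold wherever $m_k$ attains its maximum, and that this suffices.

Fix $k\ge n$ and $\lambda$ with all $|\lambda_l|\le1$. Integrals are over the unit circle with normalized arc length. Put

$$N=k-n,\qquad w(z)=\prod_{l=1}^n|z-\lambda_l|^2,\qquad\langle f,g\rangle=\int f\bar g\,w.$$

Let $\mathcal P_j$ be the space of polynomials of degree at most $j$, with $\mathcal P_{-1}=\{0\}$. We recall some standard facts about orthogonal polynomials [13].

By Parseval's identity, $m:=m_k(\lambda)=\langle\Phi,\Phi\rangle$, where $\Phi$ is the monic polynomial of degree $N$ orthogonal to $\mathcal P_{N-1}$. The reversed polynomial $\Phi^*(z)=z^N\overline{\Phi(1/\bar z)}$ has the same modulus as $\Phi$ on the circle. It spans the orthogonal complement of $z\mathcal P_{N-1}$ in $\mathcal P_N$.

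Put $\gamma=\langle z\Phi,\Phi^*\rangle/m$. Then $z\Phi-\gamma\Phi^*$ is monic and orthogonal to $\mathcal P_N$, so

$$m_{k+1}(\lambda)=(1-|\gamma|^2)\,m_k(\lambda). \tag{6}$$

The zeros of $\Phi$ lie in the closed disc, since reflecting an outside zero into the disc would lower the norm. Comparing factors gives

$$|\Phi(\zeta)|\le|\Phi^*(\zeta)|\qquad(|\zeta|\le1). \tag{7}$$

For each $l$, let $f_l(z)=1/(z-\lambda_l)$. This function belongs to $L^2(w)$ even when $|\lambda_l|=1$. Define

$$I_l=\langle\Phi f_l,\Phi\rangle,\qquad U_l=\lambda_l\langle z\Phi f_l,\Phi^*\rangle,\qquad V_l=\Big\langle\frac{z\Phi}{1-\bar\lambda_lz},\Phi^*\Big\rangle.$$

The number $I_l$ will turn out to give the derivative of $m_k$ with respect to $\lambda_l$. The next lemma relates it to $\gamma$. Part (a) uses integration by parts, a standard way to obtain relations for reflection coefficients [14].

**Lemma 2.** *With this notation:*

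*(a) $(k+1)\,m\gamma=\sum_{l=1}^n(V_l-U_l)$.*

*(b) $|U_l|\,|V_l|=|\lambda_lI_l|\,|m+\lambda_lI_l|$.*

*(c) $|U_l|\le|m+\lambda_lI_l|$ and $|V_l|\le|m+\lambda_lI_l|$.*

*(d) If $|\lambda_l|=1$, then $\mathrm{Re}(\lambda_lI_l)=-m/2$, $V_l=-U_l$ and $|U_l|=|m+\lambda_lI_l|$.*

*Proof.* (a) Let $\partial=z\,d/dz$ and $g=z^{1-N}\Phi^2$. On the circle $g=z\Phi\,\overline{\Phi^*}$, so $\int gw=m\gamma$. Since $\partial\Phi-N\Phi\in\mathcal P_{N-1}$, we have $\langle z\,\partial\Phi,\Phi^*\rangle=Nm\gamma$. Hence

$$\int(\partial g)\,w=(1-N)m\gamma+2Nm\gamma=(N+1)m\gamma.$$

Writing $w=\prod_l(z-\lambda_l)(z^{-1}-\bar\lambda_l)$ gives

$$\partial w=w\sum_l\Big(1+\frac{\lambda_l}{z-\lambda_l}-\frac1{1-\bar\lambda_lz}\Big),\qquad\text{so}\qquad\int g\,\partial w=nm\gamma+\sum_l(U_l-V_l).$$

The two integrals sum to $\int\partial(gw)=0$. Since $N+1+n=k+1$, this proves (a).

(b) Fix $l$ and drop it from the notation. Put $u=\langle f,\Phi\rangle$ and $v=\langle zf,\Phi^*\rangle$. For $q\in\mathcal P_N$ we have $(q-q(\lambda))f\in\mathcal P_{N-1}$, and therefore

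$$\langle qf,\Phi\rangle=q(\lambda)u,\qquad\langle zqf,\Phi^*\rangle=q(\lambda)v.$$

Conjugating the integral that defines $V$ gives $\bar V=\langle\Phi^*f,\Phi\rangle$. Also $zf=1+\lambda f$, so $\langle z\Phi^*f,\Phi^*\rangle=m+\lambda I$. Taking $q=\Phi$ and $q=\Phi^*$ now yields

$$I=\Phi(\lambda)u,\qquad U=\lambda\Phi(\lambda)v,\qquad\bar V=\Phi^*(\lambda)u,\qquad m+\lambda I=\Phi^*(\lambda)v. \tag{8}$$

Part (b) follows.

(c) The bound on $U$ follows from (7) and (8). For $V$ it suffices to show that $|u|\le|v|$.

Let $d$ be the squared distance in $L^2(w)$ from $f$ to $\mathcal P_{N-1}$. Multiplication by $z$ is an isometry, so $d$ is also the squared distance from $zf$ to $z\mathcal P_{N-1}$. The orthogonal decompositions $\mathcal P_N=\mathcal P_{N-1}\oplus\mathbb C\Phi=z\mathcal P_{N-1}\oplus\mathbb C\Phi^*$ give

$$\mathrm{dist}(f,\mathcal P_N)^2=d-\frac{|u|^2}{m},\qquad\mathrm{dist}(zf,\mathcal P_N)^2=d-\frac{|v|^2}{m}.$$

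Since $zf=1+\lambda f$, the second distance is $|\lambda|$ times the first. Hence $|u|\le|v|$.

(d) If $|\lambda|=|z|=1$ and $z\neq\lambda$, then $\mathrm{Re}\,\frac{\lambda}{z-\lambda}=-\frac12$ and $\frac1{1-\bar\lambda z}=-\frac{\lambda}{z-\lambda}$. These give the first two statements. The third follows from (8), because $|\Phi(\lambda)|=|\Phi^*(\lambda)|$. □

*Proof of Lemma 1.* For every $\lambda\in\mathbb C^n$, the Gram matrix of $1,z,\dots,z^N$ is positive definite and depends polynomially on $\lambda$ and $\bar\lambda$. So $m_k$ is smooth. Let $M_k$ be its maximum over the closed unit polydisc, and let $\lambda$ be a maximizer.

Since $\Phi$ is a minimizer, it may be held fixed when we differentiate $m_k=\int|\Phi|^2w$. The derivative of $m_k$ as $\lambda_l$ moves in the direction $\xi\in\mathbb C$ is therefore $-2\,\mathrm{Re}(\xi I_l)$. There are two cases.

- If $|\lambda_l|<1$, the derivative vanishes for every $\xi$, so $I_l=0$. By Lemma 2(b), one of $U_l,V_l$ is zero. By Lemma 2(c), the other has modulus at most $m$.
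- If $|\lambda_l|=1$, the derivative vanishes for $\xi=i\lambda_l$, so $\lambda_lI_l$ is real. By Lemma 2(d), $\lambda_lI_l=-m/2$ and $|U_l|=|V_l|=m/2$.

In both cases $|U_l|+|V_l|\le m$. Nothing here requires the $\lambda_l$ to be distinct. Lemma 2(a) gives $|\gamma|\le n/(k+1)$, and (6) then gives

$$M_k\le\Big(1-\frac{n^2}{(k+1)^2}\Big)^{-1}M_{k+1}\qquad(k\ge n). \tag{9}$$

Szegő's theorem [13] states that $\langle\Phi,\Phi\rangle$ decreases to $\exp\int\log w$ as the degree of $\Phi$ tends to infinity. By Jensen's formula this limit is 1 throughout the closed polydisc. By Dini's theorem the convergence is uniform, so $M_k\to1$. Iterating (9) and using (2) yields $M_k\le c(n,k)$.

Finally, take $\lambda=(1,\dots,1)$. Then $\Phi$ has real coefficients, so each $I_l$ is real. By Lemma 2(d), $V_l=-U_l$ and $|U_l|=m/2$. The $n$ terms in Lemma 2(a) are identical, so $|\gamma|=n/(k+1)$ for every $k\ge n$. By (6), (2) and the limit $m_k\to1$, we obtain $m_k(1,\dots,1)=c(n,k)$. □

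**Corollary 2.** *Let $f(t)=\sum_{l=1}^nb_le^{\mu_lt}$ with $b_l,\mu_l\in\mathbb C$. If $\mathrm{Re}\,\mu_l\le0$ for all $l$, then $|f(1)|\le n\|f\|_{L^2[0,1]}$. If all $\mu_l$ are purely imaginary, then*

$$\|f\|_{L^\infty[0,1]}\le n\,\|f\|_{L^2[0,1]}.$$

*The constant $n$ is the best possible in both inequalities.*

*Proof.* Apply Lemma 1 with $\lambda_l=e^{\mu_l/k}$. The resulting polynomial satisfies $\sum_{j\le k}p_jf(j/k)=0$, so by the Cauchy–Schwarz inequality

$$|f(1)|^2\le k\,(c(n,k)-1)\cdot\frac1k\sum_{j<k}|f(j/k)|^2.$$

By (3), $k(c(n,k)-1)\to n^2$ as $k\to\infty$. This proves the first inequality.

If the exponents are imaginary, rescaling and reflecting give, for $s\in[0,1]$,

$$s|f(s)|^2\le n^2\int_0^s|f|^2,\qquad(1-s)|f(s)|^2\le n^2\int_s^1|f|^2.$$

Adding these proves the second inequality.

Every polynomial of degree less than $n$ is a uniform limit on $[0,1]$ of sums with $n$ imaginary exponents. If $L_j$ denotes the $j$-th Legendre polynomial, then $\sum_{j<n}(2j+1)L_j(2t-1)$ has value $n^2$ at $t=1$ and $L^2[0,1]$ norm $n$. □

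## 7 Pseudo-code for Prediction from $k$ Lags

Algorithm 1 computes the predictor of Claims 1 and 4 from $\theta$. Algorithm 2 uses only $n$ and second-order statistics. Under the assumptions of Corollary 1(c), its error covariance is at most $e^{\varepsilon+2\tau}S$.

**Algorithm 1** Prediction from a window of length $k\ge n$

1. **Input:** $A,C,Q,R$ and $y_s,\dots,y_{s+k-1}$
2. Solve the Riccati equation and form $S,K,H$ as in Section 1
3. Initialize $x:=0$, $b:=0$, $W:=0$, $O:=C$
4. **for** $j=0$ to $k-1$ **do**
5. $\quad b:=b+O'S^{-1}(y_{s+j}-Cx)$
6. $\quad W:=W+O'S^{-1}O$
7. $\quad x:=Hx+Ky_{s+j}$ and $O:=OH$
8. **end for**
9. **Return** $\hat y_{s+k}:=Cx+OW^+b$ and $\Sigma_k:=S+OW^+O'$

**Algorithm 2** Choosing the number of lags before $\theta$ is known

1. **Input:** a bound $n$ on the hidden dimension and a tolerance $\varepsilon>0$
2. $k:=n+\lceil n^2/\varepsilon\rceil$
3. Obtain an estimate $\hat\Gamma$ of the covariance of $(y_{t-k},\dots,y_{t-1},y_t)$
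4. Partition $\hat\Gamma$ so that block 1 is the window and block 2 is $y_t$
5. **Return** the prediction coefficients $\hat\Gamma_{21}\hat\Gamma_{11}^{-1}$
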